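\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{Joint AP Probing and Scheduling:\\ Two Probes Give Locally Adaptive Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study contextual bandits with probing (CBwP), where a client may test $K$ of $N$ Bernoulli links before using one. Xu, Zhang, Pathak and Zheng bounded the total regret in terms of a known Lipschitz metric on the contexts. For $K\ge2$, under the same assumptions, we bound the regret of every individual round. After a burn-in, our bound depends on the true, unknown variation of the link qualities near the current context, rather than on the Lipschitz bound. Summed over rounds, it improves the earlier theorem, and for $N\ge3(K+1)$ it is minimax optimal on every metric space up to a factor $O(\sqrt{\log(NT)})$. For i.i.d.\ contexts, a variant adapts to unknown H\"older smoothness and margin without self-similarity. The gains come from the probes that remain after a working link is found. On one family of instances our regret is $O(\log^2T)$, whereas every algorithm that discards these probes, and every algorithm with $K=1$, has worst-case regret $\Omega(\sqrt T)$.
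\end{abstract}

\section{Introduction}

A mobile client in a dense wireless network can be served by many access points (APs), but has time to measure only a few links before it transmits. Link quality depends on location, and it does so unevenly: it may be nearly constant across an open hall and change quickly next to an obstacle. A learning algorithm tuned to the fastest possible change explores far too much everywhere else.

Xu, Zhang, Pathak and Zheng~\cite{xu21} modeled this task as a contextual bandit with probing (CBwP), with $N$ arms, $K$ probes per round and horizon $T$. Put $m=K+1$. For Bernoulli rewards with Lipschitz means, their main theorem bounds the expected regret of a zooming algorithm by
\begin{equation}
m(14r_0HT+2)+224NH\log T\!\!\sum_{r=2^{-j}\in[r_0,1]}\!\!\frac{N_r}{r}
\label{eq:old}
\end{equation}
for every $r_0\in(0,1)$. Here $N_r$ is the $r$-packing number of the context space, $H=(1-p)^K$, and $p$ is the smallest mean. This bound charges for the worst variation that the metric allows, whether or not it occurs. Also, one blocked link at one location makes $H=1$.

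In this paper, we remove both limitations for $K\ge2$. Let $n_t(r)$ count the contexts seen within distance $r$ of the current one, and let $\omega_t(r)\le r$ be the true variation of the means over them. Theorem~\ref{thm:main} implies that, after a burn-in, the regret of round $t$ is at most a constant times
\[
H\min_{r\ge0}\Bigg\{m\,\omega_t(r)+\sqrt{\frac{(1-p)(1+mp)N\log(NT)}{n_t(r)}}\Bigg\}.
\]
The algorithm knows neither $\omega_t$ nor $p$. The full statement also replaces the worst mean $p$ by nearly the $m$-th \emph{best} mean at the current context. With $r$ in place of $\omega_t(r)$, the displayed bound holds in all rounds, and its sum improves~\eqref{eq:old}. For smooth means on $[0,1]^d$, Theorem~\ref{thm:smooth} also improves the exponent of $T$, with no knowledge of the smoothness.

The idea is as follows. Once a probe returns $1$, the reward of the round is secure and the remaining probes cost nothing. Such spare probes are rare when the means are small, but then the variances are small too, and the two effects cancel. So the algorithm needs the Lipschitz bound only to certify a constant fraction of the optimal reward. All finer learning is free.

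We complement these results with three lower bounds. Two show that the worst-case rates are optimal up to logarithms. The third shows that local adaptivity is impossible without spare probes, so the condition $K\ge2$ is necessary.

\section{Related Work}

The closest work is~\cite{xu21}, which builds on contextual zooming~\cite{slivkins}. General rewards are considered in~\cite{xu23}. Near-optimal regret for monotone stochastic optimization problems, which include probing problems without contexts, is obtained in~\cite{hughuge,zhuo}.

If probing stops at the first success, Bernoulli CBwP is a contextual version of the cascading bandit~\cite{kveton}. Vial et al.~\cite{vial} showed that the latter has minimax regret $\tilde\Theta(\sqrt{NT})$. The insight that small variances offset long lists is theirs, and at $p=0$ our worst-case bound is the contextual analogue of their result. Our locally adaptive bound cannot be attained with cascading feedback (Theorem~\ref{thm:sep}).

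For ordinary nonparametric contextual bandits, optimal rates under known smoothness appear in~\cite{rigollet,perchet,hu}, where~\cite{hu} also assumes regular decision regions. Nearest-neighbor UCB is analyzed in~\cite{reeve}. Gur, Momeni and Wager~\cite{gur} proved that adaptation to unknown smoothness is impossible in general, and achieved it under self-similarity. We need neither self-similarity nor regular decision regions. Our estimators are borrowed from statistics: Lepski's method~\cite{lepski}, used in metric spaces in~\cite{kpotufe}, and the intersection of confidence intervals of~\cite{gn}.

Degenne, Garcelon and Perchet~\cite{degenne} showed that free observations, supplied from outside at a fixed rate, give bounded regret in finite bandits. Our learner has to earn them, at a rate that depends on the context and on its own performance. In~\cite{bhaskara,guan}, probing pays for exploration because the benchmark is a single arm. Our benchmark has the same probing budget as the learner.

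\section{System Model and Problem Formulation}

In this section, we recall the Bernoulli model of~\cite{xu21} and the structure of its offline solution.

\subsection{Contextual Bandits with Probing}

There is a set $A$ of $N>K$ arms and a known metric space $(X,\D)$ of diameter at most $1$. The packing number $N_r$ is the largest number of points at mutual distance at least $r$. The horizon $T\ge2$ is known. The contexts $x_1,\dots,x_T$ are arbitrary and fixed in advance; if they are random, we condition on them. The rewards $\phi_t(a)$ are independent Bernoulli variables whose unknown means $\mu(a|x_t)$ satisfy
\begin{equation}
|\mu(a|x)-\mu(a|x')|\le\D(x,x').\label{eq:lip}
\end{equation}
In round $t$ the learner sees $x_t$ and probes up to $K$ arms one at a time, seeing their rewards. It then plays any arm and receives its reward. An arm is \emph{observed} if it is probed or played.

Let $G^\star(x)$ be the best expected reward attainable at $x$ with known means. Let $\Delta_t$ be $G^\star(x_t)$ minus the learner's expected reward in round $t$, given the earlier rounds and its random bits. The regret is $R(T)=\sum_t\Delta_t$, and $\E R(T)$ is the quantity bounded in~\eqref{eq:old}.

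Let $p\in[0,1)$ be any lower bound on all the means, and let $u(x)$ be the $m$-th largest mean at $x$. We write
\begin{gather*}
H=(1-p)^K,\quad v(y)=(1-y)(1+my),\\
\ell=9\log(6NT^4).
\end{gather*}
For $r\ge0$, let $B_t(r)=\{s\le t:\D(x_s,x_t)\le r\}$ and
\begin{gather*}
n_t(r)=|B_t(r)|,\qquad z_t(r)=\sqrt{N\ell/n_t(r)},\\
\omega_t(r)=\max_{a\in A,\ s\in B_t(r)}|\mu(a|x_s)-\mu(a|x_t)|.
\end{gather*}
Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change from line to line.

\subsection{Offline Problem with Bernoulli Rewards}

A \emph{list} is a set $S$ of $m$ arms. Define
\[
G(S|x)=1-\prod_{a\in S}(1-\mu(a|x)),\quad
\Sigma(S|x)=\sum_{a\in S}\mu(a|x).
\]
A learner earns $G(S|x)$ by probing $K$ arms of $S$ and playing the last one if all probes fail. Since $1-y\le e^{-y}$,
\begin{equation}
\tfrac12\min\{1,\Sigma(S|x)\}\le G(S|x)\le\min\{1,\Sigma(S|x)\}.
\label{eq:GS}
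\end{equation}

Now take any algorithm, and fix its random bits and the earlier rounds. At most $m$ arms are observed if all its probes return $0$. Pad these arms to a list by a fixed rule, and call the result the \emph{zero list} $S$ of the round. The reward is $0$ whenever all arms of $S$ have reward $0$, so the expected reward is at most $G(S|x)$.

Hence $G^\star(x)=G(S^\star|x)$, where $S^\star$ consists of $m$ arms with the largest means, as in~\cite[Lemma~3]{xu21}. Put
\[
\Sigma^\star(x)=\Sigma(S^\star|x),\qquad q(x)=\min\{1,\Sigma^\star(x)\}\ge G^\star(x).
\]
We omit $x$ when it is clear. The next lemma is a form of~\cite[Lemma~5]{xu21}.

\begin{lemma}\label{lem:swap}
Every list $S$ satisfies $G^\star-G(S)\le H(1-p)$ and
\[
G^\star-G(S)\le(\Sigma^\star-\Sigma(S))\Big(1-\min_{a\in S}\mu(a)\Big)^K.
\]
\end{lemma}
\begin{IEEEproof}
The first bound holds because $G(S)\ge1-(1-p)^m$. For the second, exchange the arms of $S\setminus S^\star$ for those of $S^\star\setminus S$ one at a time. Each exchange raises $G$ by the nonnegative increase in $\Sigma$ times $K$ factors, each at most $1-\min_{a\in S}\mu(a)$.
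\end{IEEEproof}

\section{The Spare-Probe Algorithm}

In this section, we assume $K\ge2$. We describe the algorithm, prove the main theorem, and then treat smoother means.

\subsection{Algorithm Description}

To account for variance, we compare means in the metric
\[
\rho(y,y')=\max\big\{|\sqrt y-\sqrt{y'}|,\ |\sqrt{1-y}-\sqrt{1-y'}|\big\}
\]
on $[0,1]$. It is at most $1$, and its balls are intervals. Let $\sigma(y)=\sqrt{\min\{y,1-y\}}$ and $\rho=\rho(y,y')$. Factoring a difference of squares gives
\begin{gather}
\max\{\rho^2,\sigma(y)\rho\}\le|y-y'|\le2\sigma(y)\rho+\rho^2,\label{eq:rho1}\\
y'\le(\sqrt y+\rho)^2\le2y+2\rho^2.\label{eq:rho2}
\end{gather}
Let $w_k=\sqrt{\ell/k}$. Round $t$ applies three rules, each of which takes polynomial time.

\begin{itemize}
\item \textbf{Estimation rule.} Sort the rounds $s<t$ by $\D(x_s,x_t)$, breaking ties by $s$. For an arm $a$, let $\hat\mu_k$ be the average of its first $k$ observations in this order, and let $D_k$ be the distance from $x_t$ of the $k$-th. Let $\hat k$ be the largest $k$ with $\rho(\hat\mu_k,\hat\mu_j)\le4w_j$ for all $j\le k$. Set
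\[
\hat\mu_t(a)=\hat\mu_{\hat k},\qquad W_t(a)=\min_k\,(D_k+w_k^2).
\]
If $a$ has never been observed, set $\hat\mu_t(a)=0$ and $W_t(a)=1$. Put $W_t=\max_aW_t(a)$ and
\[
U_t(a)=\{y\in[0,1]:\rho(y,\hat\mu_t(a))^2\le72W_t\}.
\]

\item \textbf{Selection rule.} Give arm $a$ the score $\theta_t(a)=\hat\mu_t(a)$, and let $\hat S_t$ be a list with the largest scores. If
\[
\textstyle\sum_{a\in\hat S_t}\theta_t(a)\ge1152\,mW_t,
\]
set $S_t=\hat S_t$ and call the round \emph{greedy}. Otherwise draw the list $S_t$ uniformly at random and call the round \emph{forced}.

\item \textbf{Probing and playing rule.} Probe the arms of $S_t$ in uniformly random order. As soon as one returns $1$, spend all remaining probes on a uniformly random set of unprobed arms of $A$, and then play the arm that returned $1$. If $K$ probes return $0$, play the last arm of $S_t$.
\end{itemize}
Spare probes do not affect the reward, so $\Delta_t=G^\star(x_t)-G(S_t|x_t)$.

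\begin{remark}\label{rem:scores}
Lemmas~\ref{lem:est}--\ref{lem:forced} below hold, with the same proofs, for any scores $\theta_t(a)\in U_t(a)$ computed from $x_t$ and the earlier rounds. Section~\ref{sec:smooth} uses this freedom.
\end{remark}

\subsection{Theoretical Analysis}

We start with a Bernstein-type inequality in square-root form.

\begin{lemma}\label{lem:conc}
Let $Z_1,\dots,Z_n\in[0,1]$, $n\le T$, be adapted to a filtration $(\mathcal F_s)$. Put $Z=\sum_sZ_s$ and $V=\sum_s\E[Z_s|\mathcal F_{s-1}]$. Then $|\sqrt Z-\sqrt V|\le\sqrt\ell$ with probability at least $1-1/(3NT^3)$.
\end{lemma}
\begin{IEEEproof}
Let $b=\ell/9\ge1$. For $|\lambda|\le1$, convexity gives $e^{\lambda Z_s}\le1+(\lambda+\lambda^2)Z_s$. Hence $\exp(\lambda(Z-V)-\lambda^2V)$ has mean at most $1$. Apply Markov's inequality with $\lambda=\pm1/j$ for $j=1,\dots,T$. Except with probability $2Te^{-b}=1/(3NT^3)$, we get $|Z-V|\le V/j+jb$ for all these $j$. The choice $j=\max\{1,\lceil\sqrt{V/b}\rceil\}$ gives $|Z-V|\le2\sqrt{Vb}+b$. If $V\ge b$, dividing by $\sqrt V$ yields $|\sqrt Z-\sqrt V|\le3\sqrt b$. If $V<b$, then $Z\le4b$ and the same bound holds.
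\end{IEEEproof}

Let $O_s(a)$ indicate that $a$ is observed in round $s$, and let $\pi_s(a)$ be its conditional mean given the earlier rounds. For each $t$, each $a$, and each initial segment of the order used in round $t$, apply Lemma~\ref{lem:conc} to the sums over that segment of
\[
O_s(a),\qquad O_s(a)\phi_s(a),\qquad O_s(a)(1-\phi_s(a)).
\]
The segments depend only on the contexts, so they are deterministic. Since $O_s(a)$ is determined without reading $\phi_s(a)$, we may include it in the conditioning for the last two sums. The conditional means are then $\pi_s(a)$, $O_s(a)\mu(a|x_s)$ and $O_s(a)(1-\mu(a|x_s))$.

A run is \emph{clean} if all these inequalities hold. There are at most $3NT^2$ of them, so a run is clean with probability at least $1-1/T$. Lemmas~\ref{lem:est}--\ref{lem:list} concern a clean run, any round $t$ and any radius $r\ge0$. We abbreviate $\omega=\omega_t(r)$ and $z=z_t(r)$, and omitted contexts equal $x_t$.

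\begin{lemma}\label{lem:est}
Every arm satisfies $\mu(a)\in U_t(a)$. If $a$ was observed in $k\ge1$ earlier rounds of $B_t(r)$, then
\[
|\hat\mu_t(a)-\mu(a)|\le C\big(\omega+\sigma(\mu(a))w_k+w_k^2\big).
\]
\end{lemma}
\begin{IEEEproof}
The first claim is trivial for an unobserved arm. Otherwise write $\mu=\mu(a)$, and let $b_j$ be the largest value of $\rho(\mu,\mu(a|x_s))$ over the first $j$ observations. In a clean run, $\hat\mu_j$ is within $\rho$-distance $w_j$ of the average of the corresponding means. Since balls are intervals, $\rho(\hat\mu_j,\mu)\le w_j+b_j$.

Take any available index $k$, and let $i$ be the largest index $i\le k$ with $b_i\le w_i$. It exists because $w_1\ge1$. For $j\le i$ we have $b_j\le b_i\le w_i\le w_j$. Thus $\rho(\hat\mu_j,\mu)\le2w_j$ and $\rho(\hat\mu_i,\hat\mu_j)\le4w_j$. It follows that $\hat k\ge i$ and $\rho(\hat\mu_{\hat k},\mu)\le4w_i+2w_i$. Either $i=k$, or $w_i\le\sqrt2w_{i+1}<\sqrt2b_k$. In both cases
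\begin{equation}
\rho(\hat\mu_t(a),\mu)^2\le72\max\{w_k^2,b_k^2\}.\label{eq:lepski}
\end{equation}
By~\eqref{eq:lip} and~\eqref{eq:rho1}, $b_k^2\le D_k$, and minimizing over $k$ proves the first claim. For the $k$ of the second claim,~\eqref{eq:rho1} gives $b_k^2\le\omega$ and $\sigma(\mu)b_k\le\omega$. Insert~\eqref{eq:lepski} into the right side of~\eqref{eq:rho1}.
\end{IEEEproof}

\begin{lemma}\label{lem:test}
In a greedy round, $\Sigma(S_t)\ge\Sigma^\star/10$. In a forced round, $\Sigma^\star\le2880\,mW_t$.
\end{lemma}
\begin{IEEEproof}
Both $\theta_t(a)$ and $\mu(a)$ lie in $U_t(a)$, so $\rho(\theta_t(a),\mu(a))^2\le288W_t$. Let $\Theta$ be the total score of $\hat S_t$, which is the largest total score of any list. By~\eqref{eq:rho2},
\[
\Sigma^\star\le2\Theta+576mW_t,\quad\Theta\le2\Sigma(\hat S_t)+576mW_t.
\]
In a greedy round $576mW_t\le\Theta/2$, so $\Sigma^\star\le5\Theta/2\le10\Sigma(\hat S_t)$. In a forced round, substitute $\Theta<1152mW_t$.
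\end{IEEEproof}

The next lemma is the key step. Every arm, however poor, keeps being observed at a rate proportional to the optimal reward.

\begin{lemma}\label{lem:free}
Every arm satisfies $\pi_t(a)\ge mq/(240N)$.
\end{lemma}
\begin{IEEEproof}
In a forced round, each of the $K$ probes is uniform among the unprobed arms, so $\pi_t(a)\ge K/N$.

In a greedy round, $S_t$ contains an arm with reward $1$ with probability $G(S_t)$. Given the rewards, a fixed such arm is among the first $\lfloor K/2\rfloor$ in the random order with probability $\lfloor K/2\rfloor/m\ge1/4$. In that case the first $1$ appears at a step $\tau\le K/2$. Arm $a$ has then been probed already, or it receives a spare probe with probability $(K-\tau)/(N-\tau)\ge K/(2N)$. Therefore
\begin{equation}
\pi_t(a)\ge K\,G(S_t)/(8N).\label{eq:rate}
\end{equation}
Lemma~\ref{lem:test} and~\eqref{eq:GS} give $G(S_t)\ge q/20$. In both cases the claim follows from $K\ge2m/3$.
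\end{IEEEproof}

\begin{lemma}\label{lem:count}
Suppose that
\begin{equation}
m\omega\le\Sigma^\star/2\quad\text{and}\quad z^2\le mq/3840.\label{eq:regular}
\end{equation}
Then for each arm, the number $k$ of its observations in earlier rounds of $B_t(r)$ is positive and satisfies $w_k^2\le3840z^2/(mq)$.
\end{lemma}
\begin{IEEEproof}
The second condition forces $n_t(r)\ge2$, so $B_t(r)$ contains at least $n_t(r)/2$ earlier rounds. Each of them has $\Sigma^\star(x_s)\ge\Sigma^\star-m\omega$, and hence $q(x_s)\ge q/2$. By Lemma~\ref{lem:free}, the sum $V$ of $\pi_s(a)$ over these rounds satisfies
\[
V\ge\frac{n_t(r)\,mq}{960N}=\frac{\ell mq}{960z^2}\ge4\ell.
\]
These rounds form an initial segment, so $k\ge(\sqrt V-\sqrt\ell)^2\ge V/4$.
\end{IEEEproof}

\begin{lemma}\label{lem:forced}
Let $C_0=5760$. In a forced round, $q\le C_0(mr+z)$.
\end{lemma}
\begin{IEEEproof}
If~\eqref{eq:regular} fails, then $q\le2mr$ or $q^2\le q\le3840z^2$. If it holds, Lemma~\ref{lem:count} gives $mW_t\le mr+3840z^2/q$. By Lemma~\ref{lem:test}, either $q\le5760mr$ or $q^2\le5760\cdot3840z^2$.
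\end{IEEEproof}

\begin{lemma}\label{lem:list}
For a suitable absolute constant $C_1$, put
\[
\eta_t(r)=C_1\Big(m\omega_t(r)+\sqrt{v(u(x_t))}\,z_t(r)+z_t(r)^2\Big).
\]
With the scores $\theta_t=\hat\mu_t$, we have
\[
\Sigma^\star-\Sigma(\hat S_t)\le\eta_t(r),\qquad
\min_{a\in\hat S_t}\mu(a)\ge u-\frac{\eta_t(r)}m.
\]
\end{lemma}
\begin{IEEEproof}
Let $\xi$ be the larger of $\Sigma^\star-\Sigma(\hat S_t)$ and $m(u-\min_{a\in\hat S_t}\mu(a))$. Always $\xi\le\Sigma^\star\le mq$. If~\eqref{eq:regular} fails, this gives $\xi\le2m\omega$ or $\xi\le3840z^2$, as required.

Otherwise put $w^2=3840z^2/(mq)$. We may assume $\hat S_t\ne S^\star$. Take any $a\in\hat S_t\setminus S^\star$ and $a'\in S^\star\setminus\hat S_t$, and let $g=\mu(a')-\mu(a)$. Since $\mu(a)\le u\le\mu(a')$, the value of $\sigma$ at both means is at most $\sigma(u)+\sqrt g$. Since $\hat\mu_t(a)\ge\hat\mu_t(a')$, Lemmas~\ref{lem:est} and~\ref{lem:count} give
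\[
g\le C(\omega+\sigma(u)w+\sqrt g\,w+w^2).
\]
The bound $C\sqrt g\,w\le g/2+C^2w^2/2$ removes the third term. As $\xi$ is at most $m$ times the largest such $g$,
\[
\xi\le C\Big(m\omega+z\sqrt{m\sigma(u)^2/q}+z^2/q\Big).
\]
Now $\sigma(u)^2\le2u(1-u)$ and $q\ge\min\{1,mu\}$. Thus $m\sigma(u)^2/q\le2v(u)$: the variance cancels the observation rate. This settles the case $q=1$.

If $q<1$, then $\xi\le\Sigma^\star=q$, so $z^2/q$ may be replaced by $\min\{q,z^2/q\}\le z$. In this case $u<1/3$, so $v(u)\ge2/3$ and $z\le2\sqrt{v(u)}\,z$.
\end{IEEEproof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $K\ge2$. For every context sequence, with probability at least $1-1/T$, the following hold for all $t\le T$ and $r\ge0$.

(a) If $G^\star(x_t)>C_0\inf_{r'\ge0}\{mr'+z_t(r')\}$, then
\begin{align}
\Delta_t&\le\eta_t(r)\Big(1-\max\Big\{p,\,u(x_t)-\frac{\eta_t(r)}m\Big\}\Big)^K,\label{eq:local1}\\
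\Delta_t&\le CH\big(m\,\omega_t(r)+\sqrt{v(p)}\,z_t(r)\big).\label{eq:local2}
\end{align}

(b) In every round, $\Delta_t\le CH\big(mr+\sqrt{v(p)}\,z_t(r)\big)$.

Consequently,
\begin{equation}
\E R(T)\le CH\inf_{r>0}\Big\{mrT+\sqrt{v(p)NN_rT\ell}\Big\}.\label{eq:total}
\end{equation}
\end{theorem}
\begin{IEEEproof}
Consider a clean run and a greedy round. Lemmas~\ref{lem:swap} and~\ref{lem:list} give~\eqref{eq:local1}. Put $\eta=\eta_t(r)$ and $y=\max\{p,u-\eta/m\}$. Then $y\le u\le y+\eta/m$, so $v(u)\le v(y)+\eta$. Substitute this in the definition of $\eta$ and absorb the term $C_1\sqrt\eta\,z$ as before. This gives
\[
\eta\le C\big(m\omega+\sqrt{v(y)}\,z+z^2\big).
\]
The function $(1-y)^{2K}v(y)$ is nonincreasing on $[0,1]$, because its logarithmic derivative is at most $m-(2K+1)<0$. Since $y\ge p$,~\eqref{eq:local1} yields
\[
\Delta_t\le CH\big(m\omega+\sqrt{v(p)}\,z+z^2\big).
\]
We also have $\Delta_t\le H(1-p)$. So $z^2$ may be replaced by $\min\{1-p,z^2\}\le\sqrt{v(p)}\,z$, which proves~\eqref{eq:local2}. By Lemma~\ref{lem:forced}, every round covered by (a) is greedy, so (a) holds. Since $\omega\le r$, (b) holds in greedy rounds.

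In a forced round, Lemma~\ref{lem:swap} gives
\[
\Delta_t\le H\min\{\Sigma^\star,1-p\}\le2H(1-p)q.
\]
The last step is immediate for $p\le1/2$, and for $p>1/2$ we have $q=1$. Lemma~\ref{lem:forced} and $1-p\le\sqrt{v(p)}$ complete the proof of (b).

Finally, a maximal $r$-packing splits $X$ into at most $N_r$ cells of diameter at most $2r$. At the $i$-th visit to a cell, $n_t(2r)\ge i$. By Cauchy--Schwarz, $\sum_tn_t(2r)^{-1/2}\le2\sqrt{N_rT}$. Sum (b) at radius $2r$. Runs that are not clean add at most $H(1-p)$ in expectation, which is absorbed in~\eqref{eq:total}.
\end{IEEEproof}

\begin{remark}
Our guarantee is never worse than a constant times~\eqref{eq:old}. For $N\le T$, take the dyadic $r\in[r_0,2r_0)$. Then $\ell\le C\log T$, and $v(p)\le m$ gives $\sqrt{v(p)NN_rT\ell}\le mrT+NN_r\ell/r$. For $N>T$,~\eqref{eq:old} exceeds the bound $HT$ from Lemma~\ref{lem:swap}. When $N_r\asymp r^{-d}$ and $T$ is large, even the worst-case bound~\eqref{eq:total} gains a factor of order $(m/v(p))^{1/(d+2)}$.
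\end{remark}

\begin{remark}
The burn-in is short when every location has some coverage. Suppose $G^\star\ge q_0>0$ and let $r=q_0/(4C_0m)$. Counting visits to cells as above shows that (a) covers all but $O(NN_r\ell/q_0^2)$ rounds.

If $p>0$, condition~\eqref{eq:lip} can be dropped altogether by making every round greedy. Then~\eqref{eq:GS} and~\eqref{eq:rate} give Lemma~\ref{lem:free} with $N'=N/\min\{1,mp\}$ in place of $N$. The second claim of Lemma~\ref{lem:est} and Lemmas~\ref{lem:count} and~\ref{lem:list} make no other use of~\eqref{eq:lip}. So~\eqref{eq:local1} and~\eqref{eq:local2} hold in all rounds with $z_t(r)^2=N'\ell/n_t(r)$.
\end{remark}

\subsection{Unknown Smoothness and Margin}\label{sec:smooth}

Let $X=[0,1]^d$ and $\D(x,x')=\min\{1,L_0\|x-x'\|_\infty^{\beta_0}\}$. Any $L_0>0$ and $\beta_0\in(0,1]$ for which~\eqref{eq:lip} holds will do, since they affect only constants. Fix an integer $\nu\ge0$. Let $\Gamma(x)$ be the smallest positive value of $G^\star(x)-G(S|x)$ over lists $S$, or $\infty$ if there is none. Assume the following for some \emph{unknown} $L\ge1$, $\beta\in(0,\nu+1]$ and $\alpha\ge0$.
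\begin{enumerate}
\item[A1.] The contexts are i.i.d.\ with a density in $[1/L,L]$, and $G^\star(x)\ge1/L$ for all $x$.
\item[A2.] For all $a,x$, some polynomial $P$ of degree at most $\nu$ satisfies $|\mu(a|x')-P(x')|\le L\|x'-x\|_\infty^\beta$ for all $x'$. This holds for $\beta$-H\"older means.
\item[A3.] $\Pr(\Gamma(x_1)\le\delta)\le L\delta^\alpha$ for all $\delta>0$. This margin condition is vacuous for $\alpha=0$.
\end{enumerate}

We change only the scores. For $0\le j\le J=\lceil\log_2T\rceil$, let $Q$ be the dyadic cube of side $h=2^{-j}$ containing $x_t$. Rescale $Q$ to $[0,1]^d$, and let $\Psi_s$ be the vector of monomials of degree at most $\nu$ at the rescaled point $x_s$. Its entries lie in $[0,1]$. With sums over the $s<t$ such that $x_s\in Q$, put
\[
k=\sum O_s(a),\quad F=\sum O_s(a)\Psi_s\Psi_s^\top,\quad\lambda=F^{-1}\Psi_t.
\]
Let $I_j$ be the closed interval with center $\lambda^\top\sum O_s(a)\phi_s(a)\Psi_s$ and radius $3\|\lambda\|_1\sqrt{k\ell}$. If $F$ is singular, let $I_j=\mathbb R$. Following~\cite{gn}, take the smallest $j$ with $I_j\cap\dots\cap I_J\ne\emptyset$, and pick a point of this intersection. The score $\theta_t(a)$ is the point of $U_t(a)$ nearest to it.

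\begin{theorem}\label{thm:smooth}
Let $K\ge2$ and $\gamma=\beta(1+\alpha)/(2\beta+d)$. Under A1--A3, these scores give
\[
\E R(T)=\begin{cases}O(T^{1-\gamma}\log^\gamma T),&\gamma<1,\\ O(\log^2T),&\gamma\ge1.\end{cases}
\]
Here and in the proof, constants may depend on $N$, $K$, $d$, $\nu$, $L_0$, $\beta_0$, $L$, $\beta$ and $\alpha$.
\end{theorem}
\begin{IEEEproof}
\emph{Concentration.} Fix $t,a,j$, and let $n$ count the earlier contexts in $Q$. Conditionally on the contexts, Lemma~\ref{lem:conc} gives the entrywise bounds
\begin{gather}
\Big|\sum O_s(a)(\phi_s(a)-\mu(a|x_s))\Psi_s\Big|\le2\sqrt{k\ell},\label{eq:noise}\\
\Big|F-\sum\pi_s(a)\Psi_s\Psi_s^\top\Big|\le2\sqrt{n\ell}.\nonumber
\end{gather}
Next condition on $x_t$ alone, and apply Lemma~\ref{lem:conc} to the earlier contexts. If $th^d\ge\ell$, we get $n\le4Lth^d$, and each entry of $\sum\Psi_s\Psi_s^\top$ is within $C\sqrt{th^d\ell}$ of its mean. The mean matrix has least eigenvalue at least $cth^d$, by A1 and the linear independence of monomials.

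There are $O(T\log T)$ such events in all. So with probability $1-O(1/T)$ they all hold and the run is clean. Assume this from now on. By Remark~\ref{rem:scores}, Lemma~\ref{lem:free} and A1, $\pi_s(a)\ge c$ for all $s$. Therefore, for a large enough constant $C_2$,
\begin{equation}
th^d\ge C_2\ell\ \Longrightarrow\ cth^d\le\lambda_{\min}(F)\le k\le4Lth^d.\label{eq:gram}
\end{equation}
The middle inequality holds because $k$ is a diagonal entry of $F$.

\emph{Estimation.} Let $t\ge C_3\ell$ with $C_3$ large. Let $h_*=2^{-j_*}$ be the largest dyadic number with $4L^3th_*^{2\beta+d}\le\ell$. Then $h_*\asymp(\ell/t)^{1/(2\beta+d)}$ and $th_*^d\ge C_2\ell$. In particular $0\le j_*\le J$.

For every $j\ge j_*$ we have $kL^2h^{2\beta}\le\ell$, by~\eqref{eq:gram} at level $j_*$ and the nesting of the cubes. Let $P$ be the polynomial of A2 at $x_t$. If $F$ is invertible, then
\[
\lambda^\top\sum O_s(a)P(x_s)\Psi_s=P(x_t)=\mu(a|x_t).
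\]
By~\eqref{eq:noise}, the center of $I_j$ differs from $\mu(a|x_t)$ by at most
\[
\|\lambda\|_1\big(2\sqrt{k\ell}+kLh^\beta\big)\le3\|\lambda\|_1\sqrt{k\ell}.
\]
Thus $\mu(a|x_t)\in I_{j_*}\cap\dots\cap I_J$, and the picked point lies in $I_{j_*}$. By~\eqref{eq:gram}, this interval has length $O(\sqrt{\ell/(th_*^d)})$. Projection onto the interval $U_t(a)$, which contains $\mu(a|x_t)$, cannot increase the error. Hence
\[
|\theta_t(a)-\mu(a|x_t)|\le C(\ell/t)^{\beta/(2\beta+d)}.
\]

\emph{Regret.} Take $r=1/(2LC_0m)$. The ball of radius $r$ around $x_t$ contains the dyadic cube around $x_t$ of some constant side. So $n_t(r)\ge ct$ by~\eqref{eq:gram}, and $C_0(mr+z_t(r))<1/L$ if $C_3$ is large. By Lemma~\ref{lem:forced}, the round is greedy. Lemma~\ref{lem:swap} now gives $\Delta_t\le\delta_t:=C(\ell/t)^{\beta/(2\beta+d)}$.

Moreover $\Delta_t=0$ unless $\Gamma(x_t)\le\delta_t$. By A3, $\E\Delta_t\le L\delta_t^{1+\alpha}+O(1/T)$. Sum over $t\ge C_3\ell$, and add $\min\{T,C_3\ell\}$ for the first rounds.
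\end{IEEEproof}

For example, take $d=2$ and twice continuously differentiable means. With no margin assumption, we obtain $\tilde O(T^{2/3})$, whereas~\eqref{eq:old} gives $\tilde O(T^{3/4})$.

\section{Lower Bounds}

In this section, we compare our guarantees with what any algorithm can achieve. The lower bounds hold for all $K\ge1$.

\subsection{Worst-Case Rates}

The first proof follows the usual change-of-measure argument; see~\cite{vial} for cascading bandits without contexts.

\begin{theorem}\label{thm:lb}
Let $N\ge3m$, $p\in[0,1)$ and $r>0$. On any $(X,\D)$, every algorithm has an instance satisfying~\eqref{eq:lip}, with all means at least $p$, on which
\[
\E R(T)\ge cH\min\big\{mrT,\ \sqrt{v(p)NN_rT},\ (1-p)T\big\}.
\]
\end{theorem}
\begin{IEEEproof}
Let the contexts cycle through $M=\min\{N_r,T\}$ points at mutual distance at least $r$. Put $b=p+(1-p)/(2m)$, and define $\epsilon$ by
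\[
m\epsilon=\min\Big\{mr,\ \frac{1-p}2,\ \sqrt{\frac{v(p)NM}{96T}}\Big\}.
\]
At each point, independently draw a uniform list $S^\star$. Give its arms mean $b+\epsilon$ and the other arms mean $b$. Since $\epsilon\le r$, these means are $1$-Lipschitz. They extend to $X$ by McShane's extension, truncated to $[b,b+\epsilon]$.

We have $b\ge(1+mp)/(2m)$ and $1-b-\epsilon\ge(1-p)(1-1/m)$. Hence $(1-b-\epsilon)^K\ge H/3$, and the Bernoulli divergence satisfies
\[
\mathrm{KL}(b\,\|\,b+\epsilon)\le\frac{\epsilon^2}{(b+\epsilon)(1-b-\epsilon)}\le\frac{4m\epsilon^2}{v(p)}.
\]
Let $S$ be the zero list of round $t$. The exchanges in the proof of Lemma~\ref{lem:swap} give $\Delta_t\ge\epsilon H|S^\star\setminus S|/3$.

Generate the list at $x_t$ as $S'\cup\{a\}$, where $S'$ is a uniform $K$-set and $a$ is uniform outside $S'$. Condition on $S'$ and on the lists at the other points. Let $P_a$ be the law of the run, and let $P_0$ be its law when only $S'$ is raised at $x_t$.

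At most $2mT/M$ observations are made at this point, and there are at least $2N/3\ge2m$ choices of $a$. By the chain rule, the average of $\mathrm{KL}(P_0\|P_a)$ over $a$ is at most $12m^2\epsilon^2T/(v(p)NM)\le1/8$. The average of $P_0(a\in S)$ is at most $1/2$. By the inequalities of Pinsker and Jensen, the average of $P_a(a\in S)$ is at most $3/4$.

Given $S^\star$ and the run, $a$ is uniform in $S^\star$. So $\E|S^\star\setminus S|\ge m/4$, and the average regret is at least $Hm\epsilon T/12$. This proves the claim if $M=N_r$. If $M=T$, the third term defining $m\epsilon$ is at least $(1-p)/10$, and the claim again follows.
\end{IEEEproof}

Let $r^*=\sup\{r:mrT\le\sqrt{v(p)NN_rT}\}$. Take $r\uparrow r^*$ in Theorem~\ref{thm:lb} and $r\downarrow r^*$ in~\eqref{eq:total}, and recall that our algorithm has $\Delta_t\le H(1-p)$. For $N\ge3m$, the minimax regret is therefore $HT\min\{mr^*,1-p\}$ up to a factor $O(\sqrt\ell)$.

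The next bound uses the standard bump construction of~\cite{audibert,rigollet}.

\begin{theorem}\label{thm:lbsmooth}
Let $N\ge K+2$, $\beta_0\le\beta\le\nu+1$ and $\alpha\beta\le1$, and let $L$ be a sufficiently large constant. Every algorithm has $\E R(T)=\Omega(T^{1-\gamma})$ on some instance satisfying~\eqref{eq:lip} and A1--A3.
\end{theorem}
\begin{IEEEproof}
Constants may depend on all parameters except $T$. Use uniform contexts, and split $X$ into cubes of side $h=1/\lceil T^{1/(2\beta+d)}\rceil$. Choose $M=\lceil h^{\alpha\beta-d}\rceil$ of them, with centers $y_i$. For signs $s_i=\pm1$ and a small constant $\kappa>0$, let
\[
f(x)=\kappa h^\beta\sum_{i\le M}s_i\big(1-4\|x-y_i\|_2^2/h^2\big)_+^\beta.
\]
Give $K$ arms mean $3/4$, one arm mean $1/2$, one arm mean $1/2+f$, and the rest mean $0$. The bumps have disjoint interiors, so $f$ has H\"older norm $O(\kappa)$ of order $\beta$, and hence of order $\beta_0$. Thus~\eqref{eq:lip}, A1 and A2 hold.

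We have $\Gamma=4^{-K}|f|$ where $f\ne0$, and $\Gamma\ge c$ elsewhere. Since $\alpha\le1/\beta$,
\[
\Pr(0<|f|\le\delta)\le CMh^d\min\{1,\delta/h^\beta\}^{1/\beta}\le C\delta^\alpha,
\]
which gives A3.

Draw the signs uniformly. Flipping $s_i$ changes the law of all contexts and rewards by a divergence $O(\kappa^2Th^{2\beta+d})\le1/2$, hence by total variation at most $1/2$. Within distance $h/4$ of $y_i$, the two signs have different unique optimal lists, and $\Gamma\ge ch^\beta$. At such a context, the zero list is therefore suboptimal with probability at least $1/4$. The average regret is at least $cTMh^{d+\beta}=\Omega(T^{1-\gamma})$.
\end{IEEEproof}

\subsection{Spare Probes Are Necessary}

Call an algorithm \emph{cascading} if it makes no further probes in a round once a probe has returned $1$. This class contains the algorithm of~\cite{xu21}, all cascading bandit algorithms, and every algorithm for $K=1$. We hide a small bump at an unknown location, as in the lower bounds on adaptation in~\cite{locatelli,gur}.

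\begin{theorem}\label{thm:sep}
Fix $K\ge1$ and $N=K+2$. For $T=M^2$ with an integer $M\ge2$, there are a metric space, a context sequence, and $M+1$ instances satisfying~\eqref{eq:lip} such that:

(i) every cascading algorithm has $\E R(T)=\Omega(\sqrt T)$ on one of them;

(ii) if $K\ge2$, the spare-probe algorithm has $\E R(T)=O(\log^2T)$ on all of them.

The constants depend only on $K$.
\end{theorem}
\begin{IEEEproof}
Let $\epsilon=1/(8C_0m)$ and $X=\{1,\dots,M\}$, with $\D(i,j)=\epsilon(1+|i-j|/M)$ for $i\ne j$. The contexts cycle through $X$. In instance $0$, arm $1$ has mean $1/2$, arms $2,\dots,m$ have mean $\epsilon/2$, and arm $N$ has mean $0$. Instance $j\in X$ differs only in that $\mu(N|j)=\epsilon$.

(i) Call a round \emph{marked} if arm $N$ is observed or lies in the zero list. Consider instance $0$. If $N$ lies in the zero list, then
\[
\Delta_t\ge\tfrac12(1-\epsilon/2)^{K-1}\epsilon/2\ge\epsilon/8.
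\]
Otherwise, a cascading algorithm can observe $N$ only by playing it after an arm of the zero list has returned $1$. This earns reward $0$, on an event disjoint from the failure of the whole zero list. So $\Delta_t$ is at least the conditional probability of observing $N$. In both cases, $\Delta_t$ is at least $\epsilon/8$ times the conditional probability of a mark.

Suppose $\E R(T)\le\epsilon M/16$ on instance $0$. Then the expected number of marks is at most $M/2$. So for some $j$, with probability at least $1/2$, no round at $j$ is marked. This event has the same probability in instance $j$, because the two runs can be coupled to agree until $N$ is observed at $j$. On this event, each of the $M$ rounds at $j$ has regret at least $\frac12(1-\epsilon/2)^{K-1}\epsilon/2\ge\epsilon/8$ in instance $j$. That instance therefore has $\E R(T)\ge\epsilon M/16$.

(ii) Taking $r'=2\epsilon$ shows that Theorem~\ref{thm:main}(a) covers all rounds $t>16C_0^2N\ell$. We split $X$ into cells. In instance $0$, use the single cell $X$. In instance $j$, use $\{j\}$ and the intervals
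\[
\{i:2^k\le i-j<2^{k+1}\},\quad\{i:2^k\le j-i<2^{k+1}\}
\]
for $k\ge0$. There are $O(\log T)$ nonempty cells.

Let $r$ be the radius of the smallest ball around $x_t$ that contains its cell. In instance $j$, this ball is $\{j\}$ or excludes $j$. So $\omega_t(r)=0$ in every instance. By~\eqref{eq:local2}, a covered round that is the $n$-th visit to its cell has $\Delta_t\le C\sqrt{N\ell/n}$. A suboptimal list loses at least a constant depending only on $K$. Hence each cell has $O(\ell)$ covered rounds with nonzero regret. The failure event of Theorem~\ref{thm:main} adds at most $1$.
\end{IEEEproof}

The proof of (ii) uses only Theorem~\ref{thm:main}(a) and the fact that the algorithm earns $G(S|x_t)$ for some list $S$. For $K=1$, any algorithm can be made to earn exactly the value of its zero list, except in rounds where it discards a successful probe. On these instances, discarding a possible success also costs a constant. So for $K=1$ no algorithm satisfies Theorem~\ref{thm:main}(a), whatever the constants.

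\section{Conclusion}

We strengthened the regret theorem of~\cite{xu21} for Bernoulli CBwP with at least two probes. The new guarantee holds round by round, adapts to the true local variation of the links, and is nearly minimax optimal when summed. The same mechanism gives adaptation to unknown smoothness and margin, and the local guarantee is unattainable with one probe. Our constants are large and have not been optimized. Closing the logarithmic gaps and treating general reward distributions remain open here.

\end{document}
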